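# The regimes of stochastic gradient descent in infinitely wide deep networks

Claude

*Autonomous unpublished manuscript*

**Significance.** Experiments show that the batch size beyond which stochastic gradient descent changes behavior grows with the amount of training data. The existing explanation is a scaling argument for a linear classifier. This work proves the corresponding phase diagram for infinitely wide deep ReLU networks learning a linear rule, with training followed to its last step. The diagram keeps its shape, but its exponent is not that of the linear classifier.

**Abstract.** We study multi-pass stochastic gradient descent (SGD) with learning rate $\eta$, batch size $B$ and temperature $T=\eta/B$, on the hinge loss with margin $\kappa\ge0$. The model is a ReLU network of any depth in the infinite-width (neural tangent) limit. The $P$ training points lie on the unit sphere of $\mathbb R^d$, with $d$ fixed and sufficiently large. They have labels $\mathrm{sign}(x_1)$ and density proportional to $|x_1|^\chi$, with $\chi\ge0$. We prove that when all points are fitted, the weight change and the alignment with the labels equal $(\kappa+T)P^\gamma+\eta$ up to factors $P^{o(1)}$, where
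$$\frac1\gamma=1+\chi+\frac{2(d-2)}{d-1}.$$
This establishes three regimes, dominated by the margin, the noise and the first step, with critical batch size $B^*=P^{\gamma+o(1)}$. The test error is $P^{-(1+\chi)\gamma+o(1)}$ in the first two regimes. For $\chi>0$ it is smaller by a power of $P$ in the third. The main step shows that, even at zero margin, a lucky fluctuation cannot end training early. It rests on a maximum principle obeyed by the predictors that SGD produces.

---

Sclocchi and Wyart [1] proposed that SGD on a finite training set has three regimes, and that the critical batch size grows as $B^*\sim P^\gamma$. For a perceptron they obtained $\gamma=1/(1+\chi)$ by extrapolating an online description to the end of training. They observed a similar diagram in deep networks, and used the perceptron formula to infer $\chi$ from the measured $B^*$. Three questions remain. *(i)* Does the diagram hold for a network, which unlike the perceptron can fit any labels? *(ii)* If so, with which exponent? *(iii)* Does crossing $B^*$ change performance?

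We answer them for infinitely wide ReLU networks learning the teacher of [1], with inputs normalized to a sphere of fixed, sufficiently large dimension. All scalings below hold up to factors $P^{o(1)}$, and the regimes are separated by arbitrarily small powers of $P$. The precise statement is Theorem 1.

*Noise-dominated SGD.* For $T\gg\kappa$ and $B\ll P^\gamma$, training stops when the weight change reaches $TP^\gamma$. The test error is $P^{-\beta}$, with $\beta=(1+\chi)\gamma$. As $d$ grows, $\gamma$ tends to $1/(3+\chi)$ rather than $1/(1+\chi)$.

*Gradient descent.* For $T\ll\kappa$ and $\eta\ll\kappa P^\gamma$, the weight change is $\kappa P^\gamma$, whatever $\eta$ and $B$. The test error is again $P^{-\beta}$.

*First-step-dominated SGD.* For $\eta\gg(\kappa+T)P^\gamma$, the weight change is $\eta$. If $\chi>0$, the test error is smaller than $P^{-\beta}$ by a power of $P$.

The hard part is the lower bound in the first regime. At $\kappa=0$, any solution can be rescaled to have arbitrarily small norm, so only the dynamics can force the weights to grow. Meanwhile the noise fluctuates by as much as its typical size, and training lasts a power of $P$ epochs. One moment of small noise could end it. We show that no such moment occurs.

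### Related Works

*SGD descriptions.* The law $\Delta w\sim TP^\gamma$ was measured in lazy ReLU networks in [2], together with the idea that the signal must outgrow the noise near the decision boundary. Online classification is analyzed in [1] and, for the softmax loss, in [4]. The mean-field limit of multi-pass SGD proved in [5] covers a bounded number of epochs. Our upper bound on the weights is the argument of Novikoff [6], adapted to batches. Average-case upper bounds for the linear perceptron go back to Baum [7]. We know of no earlier matching lower bound for an overparametrized model at zero margin.

*Critical batch size.* Zhang et al. [8] prove that the critical batch size grows with the data for one-pass least squares. Their threshold concerns parallel speed-up. Ours, as in [1], concerns the solution reached.

*Kernel classification.* Paccolat, Spigler and Wyart [9] derived by scaling arguments the exponent $D/(3D-2)$ for support vector machines with a Laplace kernel in dimension $D$. This is our $\gamma$ at $\chi=0$ and $D=d-1$, and the two length scales that we use come from their picture. Replica predictions for power-law spectra appear in [10]. Margin-based guarantees such as [11] do not apply to SGD at $\kappa=0$.

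We also borrow the singularity analysis of neural tangent kernels from [12] and adaptive partitions from [13]. The operator in our maximum principle is a spherical relative of the extension operators of [14].

## 1. Noise-Dominated Regime

### A. Network Model

The inputs $x^1,\dots,x^P$ are independent, with law $\rho$ of density proportional to $|x_1|^\chi$ on $S^{d-1}$. This is the distribution of [1] after normalizing each input. The labels are $y(x)=\mathrm{sign}(x_1)$.

A fully connected ReLU network of any fixed depth receives $(x,1)/\sqrt2$, and its initial output is subtracted. At infinite width it is described by its neural tangent kernel $K(x,x')=k(x\cdot x')$ [3], normalized so that $k(1)=1$. We use only the following property, verified in SI Appendix 1.

**(K)** *One has $k(u)=\sum_{j\ge0}p_j\big(\frac{1+u}2\big)^j$ with $p_j\ge0$, $p_0,p_1>0$ and $\sum_j p_j=1$. The function $\Phi(\theta)=k(\cos\theta)$ on $[0,\pi]$ extends analytically across $0$, and $\Phi'(0)<0$.*

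Starting from $f=0$, each step draws $B$ training points uniformly with replacement and sets
$$f\leftarrow f+\frac\eta B\sum_{\mu\in\text{batch}}\mathbf 1\{y^\mu f(x^\mu)\le\kappa\}\;y^\mu K(x^\mu,\cdot).\tag{1}$$
A training point is *active* if $yf\le\kappa$, and $n(f)$ is the fraction of active points. Training ends when $n(f)=0$, at a time $t^*$ equal to $\eta$ times the number of steps.

The norm $\|f\|$ in the reproducing kernel Hilbert space $\mathcal H$ of $K$ is the size of the weight change. The alignment is $\langle yf\rangle=\int yf\,d\rho$, and the test error is $\mathrm{err}(f)=\rho(yf\le0)$.

**Theorem 1.** *Assume (K) and $\chi\ge0$. There is $d_0=d_0(k,\chi)$ such that the following holds for each fixed $d\ge d_0$. Put*
$$\gamma=\Big(1+\chi+\frac{2(d-2)}{d-1}\Big)^{-1},\qquad\beta=(1+\chi)\gamma,\qquad W=(\kappa+T)P^\gamma+\eta,$$
*and fix $0<\varepsilon<\gamma$. With probability tending to one as $P\to\infty$, uniformly over the choice of $\eta>0$, $\kappa\ge0$ and $1\le B\le P$, training ends and the final predictor satisfies:*

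*(a) $P^{-\varepsilon}W\le\langle yf\rangle\le\|f\|\le P^\varepsilon W$.*

*(b) $\mathrm{err}(f)\le P^{-\beta+\varepsilon}$.*

*(c) If $\eta\le(\kappa+T)P^{\gamma-\varepsilon}$, then $\mathrm{err}(f)\ge P^{-\beta-\varepsilon}$ and $t^*\ge(\kappa+T)P^{\beta+2\gamma-\varepsilon}$.*

*(d) If $\chi>0$ and $\eta\ge(\kappa+T)P^{\gamma+\varepsilon}$, then $\mathrm{err}(f)\le P^{-\beta-\varepsilon/(12+4\chi)}$.*

Since $\beta+2\gamma=1+2\gamma/(d-1)$, part (c) shows that the noise-dominated regime takes a power of $P$ epochs.

### B. Properties of the Predictor

Dividing $f$, $\kappa$ and $\eta$ by $T$, we assume from now on that $T=1$ and $\eta=B$. Write
$$m=d-2,\qquad L=\log P,\qquad\Delta=P^{-\gamma},\qquad N_h=Ph^{1+\chi}.$$
The definition of $\gamma$ says that $N_\Delta=\Delta^{-2m/(m+1)}$. We take $d_0$ large enough that $m\ge2+\chi$. Positive constants $c,C$ may depend on $k,d,\chi$ and on fixed exponents. "Whp" means with probability tending to one.

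The decision boundary is the equator $\Gamma=\{x_1=0\}$. We write $g=f|_\Gamma$, which plays the role of the orthogonal weights of [1]. A *fraction* of $\Gamma$ refers to its uniform measure. The *height* of $x$ is $|x_1|$.

An *update* is one occurrence of an active point in a batch. Every iterate is an *expansion*, meaning a function $f=\sum_\mu\alpha_\mu y^\mu K(x^\mu,\cdot)$ with $\alpha_\mu\ge0$. For an expansion set
$$M=\sum_\mu\alpha_\mu,\qquad\Lambda=\sum_\mu\alpha_\mu|x_1^\mu|.$$
Thus $M$ counts the updates, and $\Lambda$ never decreases during training. We say that $f$ *interpolates* if $yf\ge0$ on the training set.

**Kernel facts** (SI Appendix 1). We have $p_0\le K\le1$, $k'\ge p_1/2$, $|f|\le\|f\|$ and $|f(x)-f(x')|\le C\|f\|\,|x-x'|^{1/2}$. The function $\bar f=\int y(x)K(x,\cdot)\,d\rho(x)$ satisfies $y\bar f\ge c|x_1|$. Since $\langle yf\rangle$ is the inner product of $f$ and $\bar f$, every expansion obeys
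$$c\Lambda\le\langle yf\rangle\le\|f\|.\tag{2}$$
A *bump* of radius $R\le1$ at $z$ is $\phi((x-z)/R)$, for a fixed smooth $\phi$ supported in the unit ball, with $0\le\phi\le\phi(0)=1$. Bumps $\phi_\mu$ of radii $R_\mu$ on disjoint balls satisfy
$$\Big\|\sum t_\mu\phi_\mu\Big\|^2\le C\sum t_\mu^2/R_\mu.\tag{3}$$

**Sample facts.** Let $\hat\rho$ be the empirical measure. The relative Vapnik–Chervonenkis inequalities [15] state that whp, for all sets $E$ in a fixed class of finite VC dimension,
$$\hat\rho(E)\le2\rho(E)+CL/P,\qquad\rho(E)\le2\hat\rho(E)+CL/P.\tag{4}$$
We apply them to intersections of balls and slabs. In particular, for all $h$, all $\omega\in\Gamma$ and all intervals $I$,
$$\hat\rho(|x_1|\le h)\le C(h^{1+\chi}+L/P),\qquad\hat\rho(K(x,\omega)\in I)\le C(|I|+L/P).\tag{5}$$
Also, each point of $\Gamma$ has training points of both labels within distance $P^{-1/(d+\chi)}$. By Hölder continuity, every interpolating $f$ therefore satisfies
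$$\sup|g|\le P^{-c_1}\|f\|,\qquad c_1=\frac1{3(d+\chi)}.\tag{6}$$

The following four lemmas do not involve the dynamics. They are proved in SI Appendices 2–4.

**Lemma 1 (noise creates errors).** *Whp, for all $f\in\mathcal H$, $\lambda\ge\|f\|$, $0<s\le\lambda$ and $0<q\le1$:*

*(i) If $|g|\ge s$ on a fraction $q$ of $\Gamma$, then $\mathrm{err}(f)\ge cq(\sqrt q\,s/\lambda)^{1+\chi}$.*

*(ii) If $|g|+\kappa\ge s$ on a fraction $q$ of $\Gamma$ and $q^2s\ge L^5\Delta\lambda$, then $n(f)\ge cq(\sqrt q\,s/\lambda)^{1+\chi}$.*

Let $I_h$ be the set of training points of height at most $h$. For $\mu\in I_h$, let $r_\mu$ be the distance to the nearest other point of $I_h$, capped at $1$.

**Lemma 2 (weight near the boundary).** *Fix deterministic $h,R\in(0,1]$ with $N_h\ge1$. Whp every expansion satisfies*
$$\sum_{\mu\in I_h,\ r_\mu\le R}\alpha_\mu\le\frac\Lambda h+L\|f\|\min\big(N_h^{1+1/m},\,N_h^2R^{m-1}\big)^{1/2}.$$

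Points outside $I_h$ carry weight at most $\Lambda/h$. Taking $R=1$, and then $h=\Delta$, gives
$$M\le2\Lambda/h+L\|f\|N_h^{(m+1)/(2m)},\qquad M\le CL\|f\|/\Delta.\tag{7}$$

**Lemma 3 (a cusp cannot be hidden).** *Fix $\delta>0$. There is $c>0$ such that the following holds for large $P$. Let $0<R\le1$, $R'=RP^{-\delta}$ and $v=K(z,\cdot)+\sum_jt_jK(z^j,\cdot)$. Suppose that*
$$|z_1|\le cR',\qquad\sum_j|t_j|\le P^2,\qquad\sum_{|z^j-z|\le R}|t_j|\le c.$$
*Then $|v|\ge cR'$ on a fraction at least $cR'^m$ of $\Gamma$, lying within distance $R$ of $z$.*

For the last lemma, put $|f|_*=\min_t\|f-t\bar f\|\le\|f\|$ and $\sigma(h)=\Delta\max(1,\Delta/h)^{1+\chi}$.

**Lemma 4 (no plateaus).** *Let $d\ge d_0$. There is $c_*>0$ such that, for each fixed $0<\delta<1/2$, the following holds whp. Let $f\neq0$ be an interpolating expansion, and let $h\le1$ with $N_h\ge1$. If*
$$\|f\|\le P^{c_*}\Lambda\qquad\text{and}\qquad\sigma(h)|f|_*\le P^{-\delta}\Lambda h,$$
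*then the set $\{yf<c\Lambda|x_1|\}$ has measure at most $P^{2\delta}h^{1+\chi}$ under both $\rho$ and $\hat\rho$.*

For a perceptron, the output grows linearly away from the boundary by construction. Lemma 4 recovers this property for the network.

### C. Growth of the Weights

Call a step with at least one update a *move*. Let $J$ be its number of updates and $A$ the sum of their heights. Given the current state and $J$, the updates are independent and uniform on the active points. Given $J\ge1$, the variable $J-1$ is stochastically dominated by a binomial with parameters $B$ and $n$. Hence
$$\Pr(J>j\mid J\ge1)\le(Bn)^j.\tag{8}$$

Every update has $yf\le\kappa$, so at all times
$$\|f\|^2\le2\kappa M+\sum_{\text{moves}}J^2.\tag{9}$$
Since $J^2\le BJ$, Eqs. 7 and 9 bound $M$, and training ends almost surely.

Suppose $\kappa\le B$. The same equations give $M\le CL^2P^{1+2\gamma}\le P^2$, because $\gamma<1/2$. Until training ends, each step is a move with probability at least $1/P$. So whp there are at most $P^4$ steps.

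By Eq. 5 and Chernoff's bound, whp each of the first $P^4$ batches has at most $C(Bh^{1+\chi}+L)$ points of height at most $h$, for every $h$. Taking $h=c(J/B)^{1/(1+\chi)}$ shows that each move among them satisfies
$$J\le CL\qquad\text{or}\qquad J^2\le CBA\,(J/B)^{\chi/(1+\chi)}.\tag{10}$$
The first step has $J=B$. Hence, for any $\kappa$, from then on
$$B\le C(\Lambda+L).\tag{11}$$

We insert Eq. 10 in Eq. 9 when $\kappa\le B$, and use $J^2\le\kappa J$ otherwise. In both cases
$$\|f\|^2\le C(\kappa+L)M+CB\Lambda.\tag{12}$$
With Eqs. 2 and 7, this gives the upper bound in Theorem 1(a):
$$\|f\|\le CL(\kappa+L)/\Delta+CB.\tag{13}$$

### D. Noise Prevents Early Stopping

**Proposition 1.** *Let $\kappa\le1$, and fix a sufficiently small $\varepsilon>0$. Whp, $\Lambda\ge P^{\gamma-2\varepsilon}$ at the end of training.*

The idea is that stopping early requires $g$ to be small. The last updates would then have to cancel one another's cusps, which takes too many coincidences.

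*Proof.* By Eq. 11 we may assume $B\le P^{\gamma-\varepsilon}$. We condition on a training set satisfying the statements above. Call $\lambda$ *admissible* if it is a power of two between $\max(B,L^3)$ and $2P^{\gamma-\varepsilon}$. Let $f_i$ and $\Lambda_i$ denote the values after $i$ moves.

**Step 1: the signal keeps up with the norm.** Fix an admissible $\lambda$. Let $i_\lambda$ be the first $i$ at which $\|f_i\|>\lambda$ or training ends.

Call a state *busy* if $n\ge c\lambda^{-1-\chi}$. We choose $c\le1/2$ so that, by Lemma 1(ii), any state of norm at most $\lambda$ with $|g|\ge p_0/2$ on half of $\Gamma$ is busy.

From a busy state, Eq. 5 shows that the next update has height at least $c/\lambda$ with probability at least $1/2$. From any other state $Bn\le1/2$, so $J=1$ with probability at least $1/2$. A single update changes $g$ by at least $p_0$ everywhere. The next state is then busy, unless its norm exceeds $\lambda$.

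So in each pair of moves, with conditional probability at least $1/4$, either $i_\lambda$ is reached or $\Lambda$ gains $c/\lambda$. By Azuma's inequality, whp
$$i\le C\lambda\Lambda_i+L^2\qquad\text{for all admissible }\lambda\text{ and all }i\le i_\lambda.$$
Eqs. 9 and 10 then give
$$\|f_i\|^2\le C(L^2i+B\Lambda_i)\le CL^2\lambda\Lambda_i+CL^4.$$
Thus $\|f_i\|\ge\lambda/2$ with $i\le i_\lambda$ implies $\Lambda_i\ge c\lambda/L^2$.

If the norm ever exceeds the largest admissible $\lambda$, the proposition follows. Otherwise, let $\lambda$ be the least admissible value that bounds all the $\|f_i\|$. Training then ends within $C\lambda^2$ moves. If $\lambda>P^\varepsilon$, minimality of $\lambda$ and Eq. 11 show that the final signal satisfies
$$c\lambda/L^2\le\Lambda\le C\lambda.\tag{14}$$
We show that this whole alternative has vanishing probability.

**Step 2: the case $\lambda\le P^\varepsilon$.** There are at most $CP^{2\varepsilon}$ moves. By Eq. 8, whp none has both $J\ge2$ and $n\le P^{-4\varepsilon}$. By Eq. 6, the final state has $\sup|g|\le P^{\varepsilon-c_1}$. If the last move has $J=1$, it therefore starts from $|g|\ge p_0/2$, and Lemma 1(ii) applies. In either case the last move starts from $n\ge cP^{-(4+\chi)\varepsilon}$.

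Fix $\omega\in\Gamma$. By Eq. 5, the last update of a move with such an $n$ produces $|g(\omega)|\le P^{\varepsilon-c_1}$ with conditional probability at most $CP^{(5+\chi)\varepsilon-c_1}$. Summing over the moves gives $CP^{(7+\chi)\varepsilon-c_1}$, which tends to zero for small $\varepsilon$.

**Notation for the remaining case.** Fix an admissible $\lambda>P^\varepsilon$. All error probabilities below are polynomially small, so they can be summed over $\lambda$. Set
$$\delta=\frac\varepsilon{100m},\qquad\ell=P^{-\delta},\qquad w_0=\lceil3/\delta\rceil,\qquad Z_0=\lceil6/\delta\rceil,\qquad w=4w_0(Z_0+1).$$
The *window* consists of the last $w$ updates of training. Call a function *quiet* if $|g|<\ell$ on at least $9/10$ of $\Gamma$. By Lemma 1(ii), every function with $n=0$ and norm at most $\lambda$ satisfies
$$|g|<\ell^3\quad\text{outside a fraction }\ell^{2m+1}\text{ of }\Gamma.\tag{15}$$
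In particular it is quiet. By Chernoff's bound, we may assume that every move has $J\le C(Bn+L)$.

**Step 3: no large move meets the window.** Call a move *large* if $J\ge\ell^5\lambda$. Since $B\le\lambda$, a large move starts from $n\ge c\ell^5$. By Eq. 10 it raises $\Lambda$ by at least $c\ell^{10}\lambda$. So there are at most $C\ell^{-10}$ large moves.

We use the Kolmogorov–Rogozin inequality [16]. If $J$ independent, identically distributed variables each give mass at most $1/2$ to every interval of length $s$, their sum gives mass at most $CR/(s\sqrt J)$ to every interval of length $R\ge s$.

By Eq. 5, the increments $yK(x,\omega)$ of a large move satisfy this hypothesis with $s=c\ell^5$. After the move, each $\omega$ therefore has $|g(\omega)|\le w+1$ with probability at most $C\ell^{-8}\lambda^{-1/2}$. If the move meets the window, this inequality must hold on $9/10$ of $\Gamma$. By Markov's inequality and a union bound, the total probability is at most $C\ell^{-18}\lambda^{-1/2}\le P^{-\varepsilon/4}$.

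**Step 4: moves meeting the window are poor or spread.** Call a move *poor* if it starts from $n<c(\ell/\lambda)^{1+\chi}$. We choose $c\le1$ so that, by Lemma 1(ii), a poor move from a state of norm at most $\lambda$ starts from a quiet state. A poor move has $Bn\le\ell$. By Eq. 8 we may assume that all poor moves have $J\le w_0$.

Call a move *spread* if the uniform law on its active points gives mass at most $\ell^{1/2}$ to $\{|x_1|>\ell^3\}$ and to every ball of radius $\ell$. Both properties depend only on the state before the move.

Consider a move that meets the window and is neither poor nor large. We claim that it is spread. Apply Lemma 4 to the final predictor $f$ with $h=\ell^{-2}\Delta$, as Eq. 14 allows. The exceptional set $\{yf<c\Lambda|x_1|\}$ has empirical measure at most
$$(\ell^{-4}\Delta)^{1+\chi}\le(\ell^3/\lambda)^{1+\chi}\le C\ell^2n.$$
The state before the move differs from $f$ by at most $J+w$ everywhere. So every active point outside the exceptional set has height at most
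$$h'=CL^2(J+w)/\lambda\le\ell^3.$$
We know that $n\ge c(\ell/\lambda)^{1+\chi}$, and that $n\ge cJ/\lambda$ when $J\ge CL$. Together these give $n\ge L^{-C}(\ell h')^{1+\chi}$. By Eq. 4, the points of height at most $h'$ in any ball of radius $\ell$ have empirical measure at most
$$C(\ell^mh'^{1+\chi}+L/P)\le\big(L^C\ell^{m-1-\chi}+C\ell^2\big)n.$$
Since $m\ge2+\chi$, the claim follows.

**Step 5: stopping requires too many coincidences.** Reveal the updates one at a time, revealing $J$ together with the first update of each move. Let $F_j$ be the sum of the first $j$ updates.

Fix $j\le P^2$. Suppose that some $w$ training points can be added to $F_j$ as updates to give a function with $n=0$ and norm at most $\lambda$. Choose one such tuple by a fixed rule, and call its members the *reference points*. They are known once $F_j$ is known.

Call one of the updates $j+1,\dots,j+w$ a *surprise* in either of two cases:

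1. It is the first update of a poor move with $J\ge2$.
2. It belongs to a spread move and at least one of the following holds: its height exceeds $\ell^3$; it lies within $\ell$ of a reference point or of an earlier one of these $w$ updates; it makes the running sum quiet.

Each update is a surprise with conditional probability at most $Cw\ell^{1/2}$. Only the last condition needs comment. Suppose $x$ and $x'$ have the same label and both make the running sum quiet. Then on $4/5$ of $\Gamma$,
$$\tfrac12p_1|(x-x')\cdot\omega|\le|K(x,\omega)-K(x',\omega)|\le2\ell.$$
So their components orthogonal to the first axis differ by at most $C\ell$. Those of height at most $\ell^3$ are thus covered by $C$ balls of radius $\ell$.

The probability of $Z_0$ or more surprises is therefore $O(\ell^{Z_0/2})=O(P^{-3})$. By a union bound over $j$, we may assume that the actual window contains $Z<Z_0$ surprises. We now derive a contradiction.

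Consider a poor move meeting the window, other than the first two moves that meet it. The preceding move lies inside the window and ends in a quiet state. If that move is poor, it also starts from a quiet state, so it has $J\ge2$ and contains a surprise. If it is not poor, it is spread and its last update is a surprise. Hence at most $Z+2$ poor moves meet the window.

Call an update in the window *ordinary* if it is not a surprise and its move is not poor. At most $Z+w_0(Z+2)$ updates are not ordinary. Ordinary updates have height at most $\ell^3$. They lie more than $\ell$ from one another and from the reference points.

Let $v$ be the difference between the final predictor and the function built from the reference points. It is a signed sum of $2w$ kernels. By Eq. 15, $|v|<2\ell^3$ outside a fraction $2\ell^{2m+1}$ of $\Gamma$. If an ordinary update had no other window update within $\ell/2$, Lemma 3 would give $|v|\ge c\ell^2$ on a fraction $c\ell^{2m}$, which is impossible.

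So each ordinary update has a non-ordinary update within $\ell/2$, and distinct ordinary updates have distinct ones. It follows that
$$w\le2Z+2w_0(Z+2)\le4w_0(Z+1)<w,$$
a contradiction. ∎

### E. Temperature Condition for the Noise-Dominated Regime

When $\kappa\ge1$, the margin sets the final scale. The final predictor has $\|f\|\ge\kappa$ and $n=0$. Lemma 1(ii) with $s=\kappa$ and $q=1$ gives $\|f\|\ge\kappa/(L^5\Delta)$.

By Eqs. 11 and 12, either $\Lambda\ge c\|f\|$ or
$$M\ge\frac{c\|f\|^2}{\kappa L}\ge\frac{c\|f\|}{L^6\Delta}.$$
In the second case, use Eq. 7 with $h=\Delta P^{-\varepsilon}$ for small $\varepsilon$. Its last term is at most $L\|f\|P^{-\varepsilon/2}/\Delta\le M/2$, so $\Lambda\ge hM/4$. In both cases $\Lambda\ge\kappa P^{\gamma-2\varepsilon}$.

Combining this with Proposition 1 and Eq. 11 gives $\Lambda\ge P^{-3\varepsilon}W$ for every $\kappa\ge0$ and every small $\varepsilon$. With Eqs. 2 and 13, this proves Theorem 1(a). In the original units, noise overtakes the margin at $T_c=\kappa P^{o(1)}$.

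## 2. Critical Batch Size $B^*$

For $T\ge\kappa$, Theorem 1(a) gives a weight change $\eta(1+P^\gamma/B)$, up to factors $P^{o(1)}$. It is governed by $T$ below $B^*=P^{\gamma+o(1)}$ and by $\eta$ above. We now show that the test error changes at the same place. Below, $\delta>0$ is a small fixed exponent, and the constant in $P^{C\delta}$ does not depend on it.

### A. Performance below the Threshold

*Proof of Theorem 1(b).* By Section 1, whp $\|f\|\le P^\delta\Lambda$. Lemma 4 with $h=P^{2\delta}\Delta$ gives $\mathrm{err}(f)\le P^{C\delta}\Delta^{1+\chi}$. ∎

*Proof of Theorem 1(c).* Put $\Omega=1+\kappa$. Up to factors $P^{o(1)}$, both $\|f\|$ and $\Lambda$ equal $\Omega/\Delta$. By hypothesis $B=o(\|f\|)$, so Eqs. 7 and 12 give $M=\Omega\Delta^{-2}P^{o(1)}$. Take $h=P^\delta\Delta$. Points outside $I_h$ carry weight at most $\Lambda/h\le P^{-\delta/2}M$.

*Training time.* The time $t^*$ equals the number of draws, and at least $M/2$ of them fall in $I_h$. Each draw does so with probability at most $Ch^{1+\chi}$. By Markov's inequality, whp $t^*\ge\Omega\Delta^{-3-\chi}P^{-C\delta}$, as claimed.

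*Test error.* We show that many points of $I_h$ carry heavy cusps that nothing cancels. Let
$$R=\Delta^{2/(m+1)}P^{-(4+2\chi)\delta}.$$
Then $N_h^2R^{m-1}\le P^{-2\delta}\Delta^{-2}$. By Lemma 2, the points of $I_h$ with $r_\mu\le R$ carry weight $o(M)$.

For each other $\mu\in I_h$, let $\alpha'_\mu$ be the total weight of the other training points within $R/2$ of $x^\mu$. These balls are disjoint and contain no further point of $I_h$, so $\sum\alpha'_\mu\le P^{-\delta/2}M$. Let $G$ be the set of such $\mu$ with
$$\alpha_\mu\ge P^{\delta/4}\alpha'_\mu\qquad\text{and}\qquad\alpha_\mu\ge\frac M{4|I_h|}.$$
Then $G$ carries weight at least $M/2$.

Pair $f$ with $\sum_G\alpha_\mu y^\mu\phi_\mu$, where $\phi_\mu$ is a bump of radius $R/3$ at $x^\mu$. By Eq. 3,
$$\frac12\sum_G\alpha_\mu^2\le C\|f\|\Big(\sum_G\alpha_\mu^2/R\Big)^{1/2}.$$
The Cauchy–Schwarz inequality now gives $|G|\ge cM^2R/\|f\|^2\ge P^{-C\delta}N_\Delta$. Since $|I_h|\le CN_h$, each $\mu\in G$ also has $\alpha_\mu R\ge P^{-C\delta}\Omega$.

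Apply Lemma 3 to $y^\mu f/\alpha_\mu$ with radius $R/2$, for each $\mu\in G$. Its height condition holds for small $\delta$, because $2/(m+1)<1$. The resulting subsets of $\Gamma$ are disjoint, and $|G|R^m\ge P^{-C\delta}$. Hence $|g|\ge P^{-C\delta}\Omega$ on a fraction $P^{-C\delta}$ of $\Gamma$. Lemma 1(i) gives $\mathrm{err}(f)\ge P^{-C\delta}\Delta^{1+\chi}$. ∎

### B. Performance after a Large First Step

*Proof of Theorem 1(d).* Here $B\ge(1+\kappa)P^{\gamma+\varepsilon}$. Put $v_i=f_i-B\bar f$. After the first step, $\mathbb E\|v_1\|^2\le B+B^2/P\le2B$. So whp $\|v_1\|\le L\sqrt B$.

Suppose that $\|v\|\le B/L$ before a move. Active points satisfy $cB|x_1|\le\kappa+\|v\|$, so their heights are at most $C/L$ and $J\le CB/L$. Because $\chi>0$, Eq. 10 gives $J^2\le CLJ+o(1)BA$. The move therefore increases $\|v\|^2$ by at most
$$2\kappa J-cBA+J^2\le C(\kappa+L)J.$$
Sum over the moves, and apply Eq. 7 to the expansion $f_i-f_1=v_i-v_1$. This yields
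$$\|v_i\|\le C\|v_1\|+CL(\kappa+L)/\Delta\le BP^{-\varepsilon/2}.$$
By induction this bound holds until the end of training.

The final predictor thus has $|f|_*\le BP^{-\varepsilon/2}$, $\|f\|\le2B$ and $\Lambda\ge cB$. Take $\delta=\varepsilon/(6+2\chi)$ and $h=\Delta P^{-\delta}$, for which $N_h\ge1$. Then
$$\sigma(h)|f|_*\le P^{-\delta}Bh\le P^{-\delta/4}\Lambda h.$$
Lemma 4, with $\delta/4$ in place of $\delta$, gives $\mathrm{err}(f)\le P^{\delta/2}h^{1+\chi}\le P^{-\beta-\delta/2}$. ∎

## 3. Conclusion

For infinitely wide ReLU networks on this task, the three regimes proposed in [1] are theorems about the discrete multi-pass algorithm. The temperature acts as an additional margin. For $\chi>0$, a sufficiently large first step improves the exponent of the learning curve.

The exponent $\gamma$ reflects the architecture as well as the data. The network has about $\Delta^{-2m/(m+1)}$ effective degrees of freedom along the boundary, and these replace the fixed number $d$ of the perceptron. In this setting, reading $\chi$ from $B^*$ with the perceptron formula overestimates it by $2(d-2)/(d-1)$, which is nearly $2$.

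The result has limits. The networks in the experiments of [1] have finite width and leave the kernel regime, so Theorem 1 does not predict their measured exponents. The proof uses a flat decision boundary and a large fixed dimension. For the training time, we prove only a lower bound. Feature learning and curved boundaries remain open.

## References

1. A. Sclocchi, M. Wyart, On the different regimes of stochastic gradient descent. arXiv:2309.10688.
2. A. Sclocchi, M. Geiger, M. Wyart, Dissecting the effects of SGD noise in distinct regimes of deep learning. ICML (2023).
3. A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: convergence and generalization in neural networks. NeurIPS (2018).
4. M. Kühn, Y. Thelge, B. Rosenow, A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
5. Z. Fan, L. Wang, High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
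6. A. Novikoff, On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata (1962).
7. E. Baum, The perceptron algorithm is fast for non-malicious distributions. NeurIPS (1989).
8. H. Zhang et al., How does critical batch size scale in pre-training? arXiv:2410.21676.
9. J. Paccolat, S. Spigler, M. Wyart, How isotropic kernels perform on simple invariants. arXiv:2006.09754.
10. H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová, Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655.
11. S. Hanneke, A. Kontorovich, Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
12. L. Chen, S. Xu, Deep neural tangent kernel and Laplace kernel have the same RKHS. arXiv:2009.10683.
13. M. Birman, M. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. 73 (1967).
14. L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian. Comm. PDE 32 (2007).
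15. S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9 (2005).
16. B. Rogozin, On the increase of dispersion of sums of independent random variables. Theory Probab. Appl. 6 (1961).
17. P. Flajolet, R. Sedgewick, *Analytic Combinatorics*, Chapter VI.
18. Q. Han, F. Lin, *Elliptic Partial Differential Equations*, Theorem 4.1.

# SI Appendix

## 1. The kernel

**The network satisfies (K).** Let
$$\kappa_0(q)=1-\frac{\arccos q}\pi,\qquad\kappa_1(q)=q\,\kappa_0(q)+\frac{\sqrt{1-q^2}}\pi.$$
The tangent kernel with $l$ hidden layers is $\Theta_l/(l+1)$, where $\Theta_0=q_0=(1+u)/2$ and
$$q_l=\kappa_1(q_{l-1}),\qquad\Theta_l=q_l+\Theta_{l-1}\kappa_0(q_{l-1})$$
(see [3, 12]). Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients, and the first two are positive. This gives the series in (K).

Write $u=\cos\theta$ and $q_l=\cos\theta_l$. Then $\sin(\theta_0/2)=\sin(\theta/2)/\sqrt2$ and
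$$\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}\pi=1-\frac{\theta_{l-1}^2}2+O(\theta_{l-1}^3).$$
So every $\theta_l$ extends analytically across $\theta=0$, with positive derivative. Since $\kappa_0(q_l)=1-\theta_l/\pi$, the same recursion shows that $\Theta_l$ is analytic there, with negative derivative for $l\ge1$. The Laplace kernel $e^{-|x-x'|}=e^{-2\sqrt{1-q_0}}$ also satisfies (K).

**The Hilbert space.** Under (K), $k$ is analytic on $|1+u|<2$ and on a neighborhood of $1$ slit along $[1,\infty)$. Near $1$ it has a square-root singularity. The transfer theorem [17] turns a term $\sqrt{1-u}$ at the only dominant singularity into coefficients of order $j^{-3/2}$. Hence
$$k(u)=\sum_jc_ju^j,\quad c_j\asymp(1+j)^{-3/2},\qquad\Phi''(\arccos u)=\sum_j\tilde c_ju^j,\quad|\tilde c_j|\le C(1+j)^{-3/2}.$$
Here every $c_j$ is positive, because infinitely many $p_j$ are.

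As in [12], comparable coefficients give equivalent Hilbert spaces. So $\mathcal H$ is the space of the Laplace kernel. This is the restriction to the sphere of $H^{(d+1)/2}(\mathbb R^d)$, namely $H^{d/2}(S^{d-1})$. Likewise, the kernel restricted to $\Gamma$ has the space $H^{(d-1)/2}(\Gamma)$.

A bump of radius $R$ has squared norm at most $C/R$ in $H^{(d+1)/2}(\mathbb R^d)$. For disjoint supports, integer-order Sobolev norms add. In a fractional seminorm, at most two bumps contribute to each pair of points. This proves Eq. 3.

Define $\psi_x(z)=\Phi''(\arccos(x\cdot z))$. Then $\|\psi_x\|^2\le\sum_j\tilde c_j^2/c_j$. There is therefore a constant $C_0$, *depending on $k$ but not on $d$*, that bounds both $\|\psi_x\|$ and the geodesic Lipschitz constant of $\psi_x$. The terms of $\psi_x$ with $j>Q$ have total norm at most $CQ^{-1/4}$.

**The remaining facts.** The bounds $k\ge p_0$ and $k'\ge p_1/2$ follow from the series in (K). The Hölder bound follows from $\|K(x,\cdot)-K(x',\cdot)\|^2\le C|x-x'|$.

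Let $\bar x$ be the reflection of $x$ in $\Gamma$. For $x_1,z_1>0$,
$$K(x,z)-K(\bar x,z)\ge p_1x_1z_1.$$
Integrating over $x$ gives $y(z)\bar f(z)\ge c|z_1|$, and $\bar f$ is odd under the reflection.

## 2. Finite training set estimates

### A. Uniform convergence

**Lemma 5.** *Whp the following holds for all $f\in\mathcal H$, all $h\le1$ with $N_h\ge1$, and all real $s,t$. With $\tau(x)=\sigma(h)|f|_*(1+|x_1|/h)$,*
$$\rho(yf<s+t|x_1|-\tau)\le2\hat\rho(yf<s+t|x_1|)+CL^3h^{1+\chi}.$$
*The same inequality holds with $\rho$ and $\hat\rho$ exchanged.*

*Proof.* Write $f=t'\bar f+v$ with $\|v\|=|f|_*$. If $v=0$, Eq. 4 applies directly. Otherwise rescale so that $\|v\|=1$. Chart the sphere by radial projection from the faces of $[-1,1]^d$, and consider dyadic cubes in these charts.

We use the polynomial approximation estimate of [13]. On a cube $Q$ of side $\xi$ in dimension $d-1$, some polynomial of degree less than $d/2$ approximates $v$ with squared uniform error at most $C\xi\,e(Q)$. Here $e(Q)$ is the squared $H^{d/2}$ seminorm of $v$ on $Q$. Over disjoint cubes, $\sum e(Q)\le C$.

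Starting from the faces, split a cube whenever the best such error exceeds $\frac12\min_Q\tau$. Write $\sigma=\sigma(h)$. No cube of side less than $c\sigma^2$ is split.

Group the split cubes by their side $\xi$ and by the least $h'\in\{h,2h,4h,\dots\}$ such that they meet $\{|x_1|\le h'\}$. There are $O(L^2)$ groups. Counting by volume and by energy, each group has size at most
$$C\min\big\{\xi^{-m}+h'\xi^{-m-1},\ \xi\sigma^{-2}(h/h')^2\big\}.$$
Put $r=\sigma^{2/(m+1)}$. Then $\min\{\xi^{-m},\xi\sigma^{-2}\}\le r^{-m}$. A geometric mean with weights $1/(m+2)$ and $(m+1)/(m+2)$ gives
$$\min\{h'\xi^{-m-1},\ \xi\sigma^{-2}(h/h')^2\}\le r^{-m}(h/r)^{1/(m+2)}.$$
Now $r\ge\Delta$ and $r^{-m}\le N_\Delta\min(1,h/\Delta)^{1+\chi}$, so both bounds are at most $N_h$. The final partition therefore has at most $CL^2N_h$ cells.

Let $\tilde f$ be $t'\bar f$ plus the resulting piecewise polynomial, so that $|f-\tilde f|\le\tau/2$. The set $\{y\tilde f<s+t|x_1|-\tau/2\}$ lies between the two sets in the statement. On each cell and each hemisphere, it is the positivity set of a function in a fixed finite-dimensional space. Its pieces thus belong to a fixed VC class. Summing Eq. 4 over them proves the lemma. ∎

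### B. Proof of Lemma 1

Write points as $(a,\sqrt{1-a^2}\,\omega)$ with $\omega\in\Gamma$, and regard $f$ as a function of $(a,\omega)$. Since $d/2>3/2$, the trace theorem applied to $\partial_af$ gives
$$\|f(a,\cdot)-g\|_{L^2(\Gamma)}\le C|a|\lambda\qquad\text{for }|a|\le1/2.$$
Put $h=c\sqrt q\,s/\lambda$ with $c$ small. For each $0<a\le h$, Chebyshev's inequality gives $|f(\pm a,\omega)-g(\omega)|\le s/2$ outside a fraction $q/2$ of $\Gamma$.

Wherever this holds and $|g|+\kappa\ge s$, one of the two signs gives $yf\le\kappa-s/2$. Hence
$$\rho\big(|x_1|\le h,\ yf\le\kappa-s/2\big)\ge cqh^{1+\chi}.$$
Taking $\kappa=0$ proves (i).

For (ii), apply Lemma 5 at the scale $qh/L^4$, which exceeds $\Delta$. On $\{|x_1|\le h\}$ its tolerance is at most $2\Delta\lambda L^4/q<s/2$. Its additive error is $o(qh^{1+\chi})$. ∎

### C. Proof of Lemma 2

Given $\mu\in I_h$, we have $\Pr(r_\mu\le t)\le CN_ht^m$ for $t<1$. Since $m\ge2$, integration gives
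$$\mathbb E\sum_{\mu\in I_h,\ r_\mu\le R}\frac1{r_\mu}\le C\min\big(N_h^{1+1/m},\,N_h^2R^{m-1}\big).$$
Whp the sum is at most $L$ times this bound.

Let $\varphi=\sum y^\mu\phi_\mu$, summed over the same points, where $\phi_\mu$ is a bump of radius $r_\mu/3$ at $x^\mu$. The balls are disjoint. So $y\varphi$ equals $1$ at the selected points, vanishes on the rest of $I_h$, and is at least $-1$ everywhere. The inner product of $f$ and $\varphi$ is therefore at least the selected weight minus $\Lambda/h$. Eq. 3 bounds $\|\varphi\|$, and the Cauchy–Schwarz inequality concludes. ∎

## 3. Cusps: proof of Lemma 3

Use normal coordinates $\xi\in\mathbb R^m$ on $\Gamma$, centered at the point nearest to $z$. Then
$$K(z,\xi)=1+\Phi'(0)|\xi|+O(|\xi|^2+|z_1|).$$
Choose an integer $p$ with $(2p-1)\delta>3$. Let $D$ be the central difference of order $2p$ and step $R'$ along one coordinate.

At the origin, $D$ applied to $|\xi|$ has absolute value $2\binom{2p-2}{p-1}R'$. Hence $|DK(z,\xi)|\ge c'R'$ for $|\xi|\le c'R'$, provided that the constant $c$ in the hypothesis is small.

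The kernels are Lipschitz, so the points $z^j$ within $R$ of $z$ contribute at most $CcR'$ to $Dv$. By (K), derivatives of order $2p$ of $K(z^j,\cdot)$ are $O(R^{1-2p})$ at distance at least $R/2$ from $z^j$. The remaining points therefore contribute at most
$$CP^2R'^{2p}R^{1-2p}=o(R').$$
For small $c$ we obtain $|Dv|\ge c'R'/2$ on the ball $|\xi|\le c'R'$. For each $\xi$ in this ball, one of the $2p+1$ points entering the difference has $|v|\ge cR'$. These points fill a fraction at least $cR'^m$ of $\Gamma$. ∎

## 4. The maximum principle: proof of Lemma 4

By reflection, it suffices to work on the upper hemisphere. With $\nabla$ the spherical gradient, define
$$\mathcal Lv=\nabla x_1\cdot\nabla v-\frac{x_1}m\nabla^2v=-\frac{x_1^{m+1}}m\,\mathrm{div}\big(x_1^{-m}\nabla v\big).$$
At an interior minimum of a smooth $v$, one has $\mathcal Lv\le0$.

### A. An identity for the kernel

Let $u=x\cdot z=\cos\theta$. Differentiating in $x$ gives
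$$\nabla x_1\cdot\nabla K=k'(u)(z_1-ux_1),\qquad\nabla^2K=\Phi''(\theta)-m\,u\,k'(u).$$
The terms in $ux_1k'$ cancel in $\mathcal LK$, leaving
$$\mathcal LK(\cdot,z)(x)=z_1k'(x\cdot z)-\frac{x_1}m\psi_x(z).$$
For an expansion, the label of each source matches the sign of its first coordinate. Therefore
$$\mathcal Lf(x)=\sum_\mu\alpha_\mu|x_1^\mu|\,k'(x\cdot x^\mu)-\frac{x_1}m\langle f,\psi_x\rangle_{\mathcal H}.\tag{16}$$
The first term is at least $p_1\Lambda/2$. We will show that the second is smaller.

We also need the following elementary formulas, the last of which uses $m\ge2$:
$$\mathcal L(x\cdot z)=z_1+\frac{x_1}m\,x\cdot z,\qquad\mathcal Lx_1\ge1,\qquad\mathcal Lx_1^2\ge x_1.$$

### B. Control of the remainder

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the closed span of the $K(\omega,\cdot)$ with $\omega\in\Gamma$. It preserves values on $\Gamma$, and its range consists of functions that are even under reflection. We claim that, for all $x^0$ and $z$,
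$$|(\psi_{x^0}-\Pi\psi_{x^0})(z)|\le C_1|z_1|,\qquad C_1=15C_0+2C_0^2.\tag{17}$$

Write $\psi=\psi_{x^0}$. Let $a=|z_1|>0$, and let $\omega$ be a point of $\Gamma$ nearest to $z$. Consider the barrier
$$U(x)=\pi C_0\Big(a+\frac{|x-\omega|^2+x_1^2}a\Big)+2C_0^2x_1.$$
Since $\mathcal L|x-\omega|^2\ge-2x_1/m\ge-x_1$, we have $\mathcal LU\ge2C_0^2$. On $\Gamma$, the Lipschitz bound gives $|\psi-\psi(\omega)|\le U$.

Approximate $\Pi\psi$ in $\mathcal H$ by finite combinations $v$ of the $K(\omega',\cdot)$, $\omega'\in\Gamma$, with $\|v\|\le C_0$. Their sources have height zero, so Section A gives $|\mathcal Lv|\le C_0^2$. Hence $U\pm(v-\psi(\omega))$ has no interior minimum.

Passing to the limit gives $|\Pi\psi-\psi(\omega)|\le U$ on the upper hemisphere. By evenness, and since $|z-\omega|^2\le2a^2$,
$$|\Pi\psi(z)-\psi(\omega)|\le(4\pi C_0+2C_0^2)a.$$
Adding $|\psi(z)-\psi(\omega)|\le\pi C_0a/2$ proves Eq. 17.

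Evaluating Eq. 17 at the training points gives
$$|\langle f,\psi_x-\Pi\psi_x\rangle_{\mathcal H}|\le C_1\Lambda.$$
The constant $C_1$ does not depend on $d$. We fix $d_0$ so that $m\ge4C_1/p_1$, in addition to $m\ge2+\chi$.

It remains to bound $\langle f,\Pi\psi_x\rangle_{\mathcal H}$. This equals the inner product of the restrictions of $f$ and $\psi_x$ in the Hilbert space of $K|_\Gamma$. That inner product is diagonal in spherical harmonics, with weights $O(Q^{d-1})$ up to degree $Q$. Splitting the series of $\psi_x$ at degree $Q$ gives
$$|\langle f,\Pi\psi_x\rangle_{\mathcal H}|\le C\big(Q^{d-1}\sup|g|+Q^{-1/4}\|f\|\big).$$
Take $Q=P^{c_1/d}$ and $c_*=c_1/(5d)$. By Eq. 6, the right side is $o(\Lambda)$ when $f$ interpolates and $\|f\|\le P^{c_*}\Lambda$. Eq. 16 then yields
$$\mathcal Lf\ge p_1\Lambda/8.\tag{18}$$
This holds away from the training points. It also holds weakly across them, because $f$ is Lipschitz and the sphere has dimension at least two.

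### C. From the inequality to a slope

Let $\tau$ be as in Lemma 5, and put $E=\{yf<-\tau\}$. Since $f$ interpolates, $\rho(E)\le CL^3h^{1+\chi}$. By hypothesis, $\tau\le P^{-\delta}\Lambda(h+|x_1|)$.

For $z$ with $z_1=a\ge h$, let $\mathcal B_z$ be the geodesic ball of radius $a/2$ around $z$. Heights on this ball lie between $a/2$ and $3a/2$. Call $z$ *good* if $E$ occupies at most a proportion $P^{-\delta}$ of the volume of $\mathcal B_z$. By Markov's inequality and Fubini's theorem, the points that are not good have $\rho$-measure at most $CP^\delta\rho(E)$.

Let $z$ be good. By Eq. 18, the function $-f-3P^{-\delta}\Lambda a$ is a weak subsolution of $\mathrm{div}(x_1^{-m}\nabla\,\cdot)=0$ on $\mathcal B_z$. After rescaling, this equation is uniformly elliptic. The positive part $V$ of the subsolution vanishes outside $E$ and is at most $\|f\|$.

The De Giorgi–Moser bound [18] states that, for every $p>0$, the supremum of $V$ on the ball of half the radius is at most $C_p$ times the $p$-th power mean of $V$ on the whole ball. Taking $p=\delta/2$ gives
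$$V\le CP^{-2}\|f\|\le P^{-\delta}\Lambda a.$$
Hence $f\ge-4P^{-\delta}\Lambda a$ on the ball of radius $a/4$ around $z$.

On this smaller ball, consider $\zeta(x)=(x\cdot z-\cos(a/4))/a$. It vanishes on the boundary and satisfies $\mathcal L\zeta\le2$ and $\zeta(z)\ge ca$. By Eq. 18, $f-p_1\Lambda\zeta/16$ is a weak supersolution. The maximum principle gives
$$f(z)\ge c\Lambda a-4P^{-\delta}\Lambda a\ge c'\Lambda a.$$

The points of height less than $h$ have measure at most $Ch^{1+\chi}$. We conclude that
$$\rho(yf<c'\Lambda|x_1|)\le CP^\delta L^3h^{1+\chi}.$$
Finally, $\tau\le c'\Lambda|x_1|/2$ at heights above $h$. Lemma 5 and Eq. 5 therefore transfer this bound to $\hat\rho$, with $c'/2$ in place of $c'$. For large $P$ both measures are at most $P^{2\delta}h^{1+\chi}$. ∎
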